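# Generic identifiability of SARX networks from a single input and a single output

Claude

*Autonomous unpublished manuscript*

**Summary.** We study single-input single-output switched ARX (SARX) modules that share a switching signal and are interconnected by an unknown causal linear time-invariant system, possibly of infinite order. Assume that there are at least three modes and that every module lies on a walk from an external input to an external output. For each such interconnection and generic module coefficients, we prove that the exact input-output map has a unique minimal network realization, up to constant gains and a local feedback of bounded degree at each module. One input and one output suffice. We give rank conditions that guarantee uniqueness, and a reconstruction procedure for rational interconnections. With two modes the theorem fails, but uniqueness persists among networks with static interconnections and modules of a common known type with at least two input lags. Under a delay-free path condition, the switching signal need not be observed if the number of modes is known.

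**Keywords:** switched ARX systems, dynamic networks, minimality, identifiability, hidden nodes

## 1. Introduction

A model of an interconnected system describes its components and their wiring, whereas experiments usually reach only a few terminals. For linear time-invariant (LTI) components, much of the structure is then invisible. The transfer function of a cascade, for instance, reveals neither the order of the factors nor where one ends and the next begins. This paper shows that switched components behave differently.

**Contribution of the paper.** We consider $N$ SISO SARX modules, driven by one switching signal with $D$ modes, inside a causal LTI interconnection $F$. The data are the noise-free responses, from rest, to all external inputs and all switching signals. The number of modules, their orders, their coefficients and $F$ are all unknown.

The main result is Theorem 2. Let $D\ge3$, and fix any $F$ in which every module lies on an input-output walk. For generic module coefficients:

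- no network with fewer modules explains the data;
- no network with $N$ modules and lower total order explains the data;
- every network with $N$ modules and the same total order that explains the data is the original one, up to renumbering, constant gains and local feedback of bounded degree.

The competing networks may have any topology and need not be generic. In particular, a dynamic network with generic SARX modules on its edges is determined, together with its hidden nodes, by exciting one node and measuring one node, provided that every node lies on a walk between the two. Only one constant gain per hidden node remains free (Corollary 1).

Theorem 1 gives explicit rank conditions for uniqueness. Under these conditions, and for rational $F$, Procedure 1 recovers the network by linear algebra of polynomial size. Section 3.4 treats two modes and unobserved switching.

**Motivation.** Petreczky, Bako, Lecoeuche and Motchon [1] showed that SISO SARX systems are generically identifiable when their own inputs and outputs are accessible. They also observed that a SARX parametrization can be identifiable although none of its ARX subsystems is. Transitions between modes therefore carry information that the individual modes lack. We ask how much. Under the assumptions above, each switched module serves as a sensor at its input and an actuator at its output, although the module is itself unknown and inaccessible.

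**Related work.** The SISO setting of [1] is the case of one module and a known trivial interconnection. Realization theory for switched systems [2] and for linear fractional representations [3] gives uniqueness up to a change of coordinates. Such a change mixes the modules, and our task is to undo the mixing.

Identifiability of LTI networks is studied in [4, 5, 6, 7]. With unrestricted modules and known topology, every node must be excited or measured [6], since otherwise a filter can be moved across it. Dreef, Donkers and Van den Hof [8] proposed switching modules as a substitute for external excitation. For nonlinear acyclic networks, the sufficient conditions in [9] assume a known graph in which every node is excited or measured.

Two other results are close in spirit. Boyd and Chua [10] proved essential uniqueness for one static nonlinearity inside an LTI system. Del Hougne [11] recovers a scattering matrix, up to signs, from three known loads at each inaccessible port, with the ports switched individually. Our modules are unknown and dynamic, and they all switch together.

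We use Schützenberger's Hankel argument [12] and Forney's minimal bases [13]. Linearizing minors and then diagonalizing is a known method in tensor decomposition [14, 15]. The main technical step here is to prove that this linearization generically succeeds for every connected interconnection.

**Outline.** Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. The longer proofs are in the appendices.

**Notations.** Signals vanish at negative times, and $s$ is the unit delay. Causal LTI systems are matrices over the formal power series ring $\mathbb R[[s]]$. Their ranks are taken over its fraction field $\mathbb K$. The set of modes is $Q=\{1,\dots,D\}$. We write $\varepsilon_j$ for the $j$th unit row vector and $\mathbf 1$ for a column of ones. A property is *generic* if it holds outside the zero set of a nonzero real polynomial.

## 2. Definition of SARX networks and problem formulation

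**Definition 1 (SARX module).** A module of type $(n,r)$, where $1\le r\le n$, is a matrix $\Theta=[a\ \ b]\in\mathbb R[s]^{D\times2}$ whose rows $(a^q,b^q)$ satisfy
$$a^q(0)=1,\qquad \deg a^q\le n,\qquad \deg b^q\le r-1 .$$
Under the switching signal $(q_t)$, its input $w$ and output $y$ obey
$$(a^{q_t}(s)y)(t)=(s\,b^{q_t}(s)w)(t).$$

This is a SISO SARX system of type $(n_y,n_u)=(n,r)$ in the sense of [1].

**Definition 2 (SARX network).** A network $\mathcal N$ consists of modules $\Theta_e=[a_e\ \ b_e]$ of types $(n_e,r_e)$, $e=1,\dots,N$, with a common switching signal, and an interconnection
$$\begin{bmatrix}w\\ z\end{bmatrix}=F\begin{bmatrix}y\\ u\end{bmatrix},\qquad F\in\mathbb R[[s]]^{(N+p)\times(N+m)} .$$
Here $w$ and $y$ collect the module inputs and outputs, $u(t)\in\mathbb R^m$ is the external input, and $z(t)\in\mathbb R^p$ is the external output. We put $\dim\mathcal N=\sum_e(n_e+r_e)$.

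We write $F_e$ for row $e$ of $F$, $F_z$ for its last $p$ rows, and $\theta$ for the vector of free module coefficients. The modules are strictly causal, so $u$ and $(q_t)$ determine all signals. Two networks are *equivalent* if they produce the same $z$ for every $u$ and every $(q_t)$.

**Definition 3 (Connected interconnection).** The graph of $F$ has the inputs, modules and outputs as vertices, and an arc from $j$ to $i$ when $F_{ij}\ne0$. We call $F$ *connected* if every module lies on a directed walk from an input to an output.

**Example 1 (Dynamic networks).** Take a directed graph without self-loops and place a module on each edge. Attach each input and each output to a node. The signal at a node is the sum of its attached inputs and of the outputs of its incoming edges. This signal feeds the outgoing edges and the attached outputs. We always assume that every node lies on a walk from an excited node to a measured node. Then $F$ is a connected matrix of zeros and ones, with $F_{ee}=0$ for every module $e$.

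The substitution $y_e'=c_ey_e$, $w_e'=d_e(w_e+k_ey_e)$ changes a network without changing its input-output map. This leads to the next definition.

**Definition 4 (Isomorphism).** Networks $\mathcal N$ and $\mathcal N'$ are *isomorphic* if, after renumbering, their modules have the same types and there are nonzero reals $c_e,d_e$ and polynomials $k_e$ with $\deg k_e\le n_e-r_e$ such that
$$a_e'=a_e+sk_eb_e,\qquad b_e'=\frac{c_e}{d_e}b_e,\qquad F_e'\Gamma=d_e(F_e+k_e\varepsilon_e),\qquad F_z'\Gamma=F_z,\tag{1}$$
where $\Gamma=\operatorname{diag}(c_1,\dots,c_N,I_m)$.

If $F_{ee}=F'_{ee}=0$, then $k_e=0$ and only constant gains remain. Since idle modules and cancelling factors can always be added, uniqueness also requires a notion of minimality.

**Definition 5 (Minimality and identifiability).** A network is *minimal* if no equivalent network has fewer modules, or equally many modules and smaller dimension. It is *identifiable* if it is minimal and every equivalent minimal network is isomorphic to it.

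## 3. Main results

### 3.1 Minimality conditions for SARX networks

Let $R^q$ be the $N\times(N+m)$ matrix with rows
$$R_e^q=a_e^q\varepsilon_e-s\,b_e^qF_e .\tag{2}$$
Then $R^q(0)=E:=[I_N\ \ 0]$, and the network equations are
$$\Big(R^{q_t}\begin{bmatrix}y\\u\end{bmatrix}\Big)(t)=0,\qquad z=F_z\begin{bmatrix}y\\u\end{bmatrix}.\tag{3}$$
Any system (3) with $R^q(0)=E$ is called an *equation system of size $N$*, whether or not its rows have the form (2). For such a system put
$$J=\begin{bmatrix}R^1\\ 0\ \ I_m\end{bmatrix},\qquad V^q=s^{-1}(R^1-R^q)J^{-1},\qquad Z=F_zJ^{-1}.$$
Since $J(0)=I$, these are power series, and $R^q=(E-sV^q)J$.

Define operators $x_q$ by $(x_qg)(t)=g(t-1)$ if $q_t=q$, and $(x_qg)(t)=0$ otherwise. In terms of $\rho=R^1\begin{bmatrix}y\\u\end{bmatrix}$, system (3) becomes
$$\rho=\sum_{q=2}^Dx_qV^q\begin{bmatrix}\rho\\u\end{bmatrix},\qquad z=Z\begin{bmatrix}\rho\\u\end{bmatrix}.\tag{4}$$
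Expand $V^q=\sum_k[M_{q,k}\ \ G_{q,k}]s^k$ and $Z=\sum_k[H_k\ \ L_k]s^k$, where the first blocks have $N$ columns. Let $M_\omega$ range over all finite products of the $M_{q,k}$, including the empty product. Let $\mathcal C$ have block columns $M_\omega G_{q,k}$, and let $\mathcal O$ have block rows $H_kM_\omega$.

**Definition 6 (Reduced system).** An equation system, or a network, is *reduced* if $\mathcal C$ and $\mathcal O$ have rank $N$.

**Lemma 1.** *Let $(R^q,F_z)$ be reduced of size $N$, and let $(R'^q,F_z')$ be an equivalent equation system of size $N'$. Then $N'\ge N$. If $N'=N$, then*
$$R'^q=TR^qS\quad(q\in Q),\qquad F_z'=F_zS,\tag{5}$$
*where $T$ is a real invertible matrix and $S$ is invertible over $\mathbb R[[s]]$. The last $m$ rows of $S$ are $[0\ \ I_m]$, and $S(0)=\operatorname{diag}(T,I_m)^{-1}$.*

*Proof.* The input-output map is a power series in the noncommuting operators $x_1,\dots,x_D$. Its coefficients are unique, because each is an impulse response along one switching sequence. Since $s=x_1+\dots+x_D$, its expansion in $s,x_2,\dots,x_D$ is also unique. By (4), the coefficient of $s^{k_0}x_{q_1}s^{k_1}\cdots x_{q_j}s^{k_j}$, for $j\ge1$, is
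$$H_{k_0}M_{q_1,k_1}\cdots M_{q_{j-1},k_{j-1}}G_{q_j,k_j}.$$
Hence $\mathcal O\mathcal C=\mathcal O'\mathcal C'$ and $\mathcal OM_{q,k}\mathcal C=\mathcal O'M'_{q,k}\mathcal C'$. The first product has rank $N$, so $N'\ge N$.

If $N'=N$, both factorizations have full rank. Thus $\mathcal C'=T\mathcal C$, $\mathcal O'=\mathcal OT^{-1}$ and $M'_{q,k}=TM_{q,k}T^{-1}$ for an invertible $T$. With $\widetilde T=\operatorname{diag}(T,I_m)$, this gives $V'^q=TV^q\widetilde T^{-1}$ and $Z'=Z\widetilde T^{-1}$. Take $S=J^{-1}\widetilde T^{-1}J'$. ∎

A reduced network therefore has the least possible number of modules. The next condition will control their orders.

**Definition 7 (Coprime module).** A module $[a\ \ b]$ of type $(n,r)$ is *coprime* if it has rank two at every $s\in\mathbb C$, and the coefficient vectors of $s^n$ in $a$ and of $s^{r-1}$ in $b$ are linearly independent.

**Lemma 2 (Forney [13]).** *Let $P$ be a polynomial matrix with column degrees $\delta_j$. Suppose that $P$ is a minimal basis: it has full column rank at every complex point, and its matrix of leading column coefficients has full column rank. If $g$ is a vector over $\mathbb K$ and $Pg$ is polynomial, then $g$ is polynomial and $\deg Pg=\max_j(\delta_j+\deg g_j)$.*

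### 3.2 Identifiability conditions for SARX networks

Assume $D\ge3$. The matrix $T$ in (5) may mix the equations of different modules. To rule this out, we use the fact that the equations of one module involve only two signals, however many modes there are.

For a real row vector $\lambda=(\lambda_1,\dots,\lambda_N)$, put
$$\Omega(\lambda)=\begin{bmatrix}\lambda R^1\\ \lambda R^2\\ \lambda R^3\end{bmatrix}.$$
In each $3\times3$ minor of $\Omega(\lambda)$, the coefficient of each power of $s$ is a real cubic form in $\lambda$. Let $\mathcal I$ be the real span of these forms. By (2), $\Omega(\varepsilon_e)$ has rank at most two, so no form in $\mathcal I$ contains a cube $\lambda_e^3$.

**Definition 8 (Separated network).** A network is *separated* if $\mathcal I$ contains every cubic monomial other than the cubes. Equivalently,
$$\dim\mathcal I=\binom{N+2}{3}-N.$$

**Theorem 1 (Sufficient conditions for identifiability).** *Let $D\ge3$, and let $\mathcal N$ be reduced and separated, with coprime modules. Then $\mathcal N$ is identifiable. More precisely, every equivalent network $\mathcal N'$ has $N'\ge N$ modules. If $N'=N$, they can be numbered so that $n_e'\ge n_e$ and $r_e'\ge r_e$ for all $e$. If all these inequalities are equalities, the networks are isomorphic.*

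*Proof.* See Appendix A. ∎

If $F$ is rational, the input-output map is a rational series in $x_1,\dots,x_D$. It then has a realization
$$\xi(t)=\mathbf A_{q_t}\xi(t-1)+\mathbf Bu(t),\qquad z(t)=\mathbf C\xi(t)\tag{6}$$
of least dimension $\nu$. Such a realization is span-reachable and observable [12]: as $\mathbf A_\omega$ ranges over products of the $\mathbf A_q$, the columns of the matrices $\mathbf A_\omega\mathbf B$ span $\mathbb R^\nu$, and so do the rows of the matrices $\mathbf C\mathbf A_\omega$. The network can be computed from this unstructured model.

**Procedure 1 (Reconstruction of the network).**

1. Compute a full-rank factorization $[\mathbf A_2-\mathbf A_1\ \cdots\ \mathbf A_D-\mathbf A_1]=K[W_2\ \cdots\ W_D]$. Let $N$ be the number of columns of $K$, and set $W_1=0$. Put
$$\Xi=(I-s\mathbf A_1)^{-1}[K\ \ \mathbf B],\qquad \widehat R^q=E-sW_q\Xi,\qquad \widehat F_z=\mathbf C\Xi .$$
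2. Form $\widehat{\mathcal I}$ from $\widehat R^1,\widehat R^2,\widehat R^3$. Draw a Gaussian random symmetric tensor from its annihilator. Contract it with two independent Gaussian vectors to obtain matrices $X_1,X_2$. Compute the eigenvectors $\tau_1^\top,\dots,\tau_N^\top$ of $X_1X_2^{-1}$.
3. For each $e$, let $P_e$ have rows $\tau_e\widehat R^q$, $q\in Q$. Compute a minimal basis $\Theta_e'=[a_e'\ \ b_e']$ of its column space, with $\deg a_e'>\deg b_e'$ and $a_e'(0)=\mathbf 1$. Solve $P_e=a_e'Y_e-s\,b_e'\widetilde Y_e$ for the rows $Y_e$ and $\widetilde Y_e$.
4. Stack these rows into $Y$ and $\widetilde Y$. Return the modules $\Theta'_e$ and
$$F'=\begin{bmatrix}\widetilde Y\\ \widehat F_z\end{bmatrix}\begin{bmatrix}Y\\0\ \ I_m\end{bmatrix}^{-1}.$$

**Lemma 3.** *If $\mathcal N$ satisfies the assumptions of Theorem 1 and $F$ is rational, Procedure 1 returns an isomorphic network with probability one. It uses one $N\times N$ eigendecomposition and a number of exact arithmetic operations polynomial in $\nu,D,m,p$.*

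*Proof.* See Appendix A. ∎

### 3.3 On the genericity of minimality and identifiability

**Theorem 2 (Generic identifiability).** *Let $D\ge3$. Fix any module types and any causal LTI interconnection $F$.*

1. *If $F$ is connected, then for generic $\theta$ the network is reduced and separated, and its modules are coprime. In particular, it is minimal and identifiable.*
2. *If $F$ is not connected, the network is minimal for no $\theta$.*

*Proof.* See Appendix B. ∎

The exceptional set of coefficients depends on $F$ and the types. The interconnection itself need not be generic, rational or stable.

**Example 2.** Consider a cascade $z=\Lambda_NS_N\Lambda_{N-1}\cdots \Lambda_1S_1\Lambda_0u$ of nonzero causal LTI filters $\Lambda_e$ and generic three-mode modules $S_e$. For constant switching signals all the factors commute. Nevertheless, among minimal cascades, the switched input-output map determines all $2N+1$ factors, in their order, up to constant gains.

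**Corollary 1 (Recovery of the graph).** *Let $D\ge3$, and take a dynamic network as in Example 1, with any module types and generic coefficients. Suppose that another such network is equivalent to it, has no more edges, and has no larger dimension. Then the graphs are isomorphic, with the same attachments of inputs and outputs. There are nonzero constants $g_v$, equal to one at excited or measured nodes, such that*
$$a_e'=a_e,\qquad b_e'=\frac{g_{\mathrm{head}(e)}}{g_{\mathrm{tail}(e)}}\,b_e .$$

*Proof.* Theorem 2 gives (1), and $k_e=0$ because there are no self-loops. Thus $F'_{ij}c_j=d_iF_{ij}$, where we set $c_j=1$ for inputs and $d_i=1$ for outputs. Both matrices have entries in $\{0,1\}$, so $F'=F$, and $c_j=d_i$ whenever $F_{ij}=1$.

Now $F_{ij}=1$ exactly when the edge or input $j$ enters the node that the edge or output $i$ leaves. Every node has both an entering and a leaving item. The nodes are therefore the maximal all-one blocks of $F$, and $F$ determines the graph. Let $g_v$ be the common value of the $c_j$ and $d_i$ on the block of $v$. ∎

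**Remark 1.** If only some edges switch, the remaining LTI subnetwork, assumed well posed, can be absorbed into $F$. Theorem 2 then recovers, up to (1), its transfer matrix from the excited nodes and the heads of the switched edges to the measured nodes and the tails of those edges.

**Remark 2.** Some coefficients must be excluded. If all modules are equal, the substitution $y'=Ty$, $w'=Tw$ gives an equivalent network for every invertible real $T$, and it generally changes the graph.

### 3.4 Two modes and unobserved switching

The bound $D\ge3$ in Theorem 2 is sharp.

**Proposition 1.** *If $D=2$ and $b_e^1\ne0$ for some $e$, the network is not identifiable.*

*Proof.* Equation (4) describes an equivalent network with interconnection $\begin{bmatrix}V^2\\ Z\end{bmatrix}$ and $N$ copies of the module $y=x_2w$. This module has type $(1,1)$ and $b^1=0$. The new network has dimension $2N\le\dim\mathcal N$, and by (1) it is not isomorphic to $\mathcal N$. ∎

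The ambiguity comes from moving dynamics into the interconnection. It disappears in the following model class, which allows all the graphs of Example 1.

**Theorem 3 (Two modes).** *Let $D=2$, let $F$ be constant and connected, and let all $N$ modules have the same type $(n,r)$ with $r\ge2$. For generic $\theta$, every equivalent network with a constant interconnection and at most $N$ modules, all of type $(n,r)$, is isomorphic to $\mathcal N$.*

*Proof.* See Appendix C. ∎

If the modes are not recorded, the data reduce to the *behavior*: the set of finite input-output trajectories produced from rest by some switching signal.

**Theorem 4 (Unobserved switching).** *Let $D\ge2$, and fix $F$ and the module types. Suppose that the graph of $F(0)$ has a path from an input to an output through at least one module. For generic $\theta$, every network with at most $D$ modes and the same behavior as $\mathcal N$ has exactly $D$ modes, and is equivalent to $\mathcal N$ after a permutation of the modes.*

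*Proof.* See Appendix D. ∎

Under this path condition, the uniqueness statements above hold for behaviors, up to a permutation of the modes. The condition is automatic in Corollary 1 and Theorem 3 when $N\ge1$.

## 4. Concluding remarks

With at least three modes, a network of SISO SARX modules is generically identifiable exactly when every module lies on an input-output walk. No further condition on the number or location of sensors and actuators is needed. The results concern exact input-output maps under arbitrary switching. They give no bound on noise sensitivity, and they do not cover dwell-time constraints or multivariable modules.

## Appendix A. Proofs of Theorem 1 and Lemma 3

*Proof of Theorem 1.* Lemma 1 gives $N'\ge N$. Assume $N'=N$, so that (5) holds.

Let $T_e$ be row $e$ of $T$. The rows of $\Omega(T_e)S$ are $R_e'^1,R_e'^2,R_e'^3$, which lie in the span of $\varepsilon_e$ and $F_e'$. Every form in $\mathcal I$ therefore vanishes at $T_e$. These forms include $\lambda_f^2\lambda_g$ for all $f\ne g$, so $T_e$ has only one nonzero entry. After renumbering $\mathcal N'$, we have $T=\operatorname{diag}(c_1,\dots,c_N)$ and
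$$\Theta_e'\begin{bmatrix}\varepsilon_e\\-sF_e'\end{bmatrix}=c_e\Theta_e\begin{bmatrix}\varepsilon_e\\-sF_e\end{bmatrix}S.\tag{7}$$

The rows $\varepsilon_e$ and $F_e$ are independent over $\mathbb K$. Otherwise each $R_e^q$ would be a multiple of $R_e^1$, and row $e$ of each $V^q$ would be a multiple of $R_e^1J^{-1}=\varepsilon_e$. Row $e$ of $\mathcal C$ would then vanish, contrary to reducedness.

Both sides of (7) thus have rank two, so $\Theta_e'=\Theta_eU$ for a nonsingular $2\times2$ matrix $U$ over $\mathbb K$. By Lemma 2, $U$ is polynomial, and column $j$ of $\Theta_e'$ has degree
$$\max(n_e+\deg U_{1j},\ r_e-1+\deg U_{2j}).\tag{8}$$
The first row of $U$ is nonzero, so $n_e'\ge n_e$. The second column is nonzero, so $r_e'\ge r_e$. Hence $\mathcal N$ is minimal.

Suppose that equality holds for all $e$. By (8), $U_{12}=0$, the diagonal entries are nonzero constants, and $\deg U_{21}\le n_e-r_e+1$. At $s=0$, the first column gives
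$$\mathbf 1=U_{11}\mathbf 1+U_{21}(0)b_e(0).$$
Since $\Theta_e(0)$ has rank two, $U_{11}=1$ and $U_{21}(0)=0$. We can therefore write
$$U=\begin{bmatrix}1&0\\ sk_e&c_e/d_e\end{bmatrix},\qquad \deg k_e\le n_e-r_e .\tag{9}$$
This gives the first two identities in (1).

Cancel $\Theta_e$ in (7). The first row gives $\varepsilon_e=c_e\varepsilon_eS$ for all $e$, so $S=\Gamma^{-1}$. The second row then gives $F_e'\Gamma=d_e(F_e+k_e\varepsilon_e)$. Finally, (5) gives $F_z'\Gamma=F_z$. ∎

*Proof of Lemma 3.* With $\rho=\sum_qx_qW_q\xi$, equation (6) gives $\xi=\Xi\begin{bmatrix}\rho\\u\end{bmatrix}$. So $(\widehat R^q,\widehat F_z)$ is an equivalent equation system, with
$$\widehat M_{q,k}=W_q\mathbf A_1^kK,\qquad \widehat G_{q,k}=W_q\mathbf A_1^k\mathbf B,\qquad \widehat H_k=\mathbf C\mathbf A_1^kK .$$
The matrices $\mathbf A_1$ and $KW_q$ generate the same algebra as the $\mathbf A_q$. Hence the column space of $\widehat{\mathcal C}$ is spanned by the $W_q\mathbf A_\omega\mathbf B$, and the row space of $\widehat{\mathcal O}$ by the $\mathbf C\mathbf A_\omega K$. Since (6) is span-reachable and observable, and the factorization in Step 1 has full rank, this equation system is reduced.

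Lemma 1, applied in both directions, shows that Step 1 finds the correct $N$, and that $R^q=T\widehat R^qS$ and $F_z=\widehat F_zS$.

Thus $\Omega(\lambda)=\widehat\Omega(\lambda T)S$. The Cauchy–Binet formula, applied with $S$ and $S^{-1}$, gives $\mathcal I=\{g(\lambda T):g\in\widehat{\mathcal I}\}$. By separation, the annihilator of $\widehat{\mathcal I}$ is spanned by the tensors $T_e^{\otimes3}$. So $X_i=T^\top\Delta_iT$ with $\Delta_i$ diagonal. Almost surely $\Delta_2$ is invertible and $\Delta_1\Delta_2^{-1}$ has distinct diagonal entries. After renumbering, $\tau_e=c_eT_e$ with $c_e\ne0$.

It follows that $P_e=c_e(a_e\varepsilon_e-sb_eF_e)S^{-1}$. All minimal bases of a space have the same degrees [13], so the argument leading to (9) gives $\Theta_e'=\Theta_eU$ with $U$ of that form. Hence
$$Y_e=c_e\varepsilon_eS^{-1},\qquad \widetilde Y_e=d_e(F_e+k_e\varepsilon_e)S^{-1},$$
and Step 4 yields (1).

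For the operation count, multiply each $\widehat R^q$ by $\det(I-s\mathbf A_1)$, a unit of $\mathbb R[[s]]$. This preserves $\widehat{\mathcal I}$ and gives polynomial entries of degree at most $\nu$. So $\widehat{\mathcal I}$ has at most $(3\nu+1)\binom{N+m}{3}$ generators, and $N\le\nu$. The remaining computations, including the minimal bases, reduce to linear systems of polynomial size. ∎

## Appendix B. Proof of Theorem 2

Modules that cannot be reached from an input have zero output. Modules from which no output can be reached do not affect $z$. Deleting them proves the second assertion.

Let $F$ be connected. Since $J(0)=I$, the entries of $\mathcal C$ and $\mathcal O$ are polynomials in $\theta$. So are the coefficients of the forms spanning $\mathcal I$. Reducedness and separation are maximal-rank conditions, so each is generic once it holds at one value of $\theta$. A finite intersection of generic conditions is generic, so we may treat the three properties separately.

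**Coprimeness.** Regard the minors of a module on rows $(1,3)$ and $(2,3)$ as binary forms of degree $n+r-1$. If their resultant is nonzero, the module is coprime. For the rows $(1,0)$, $(1,s^{r-1})$ and $(1+s^n,1)$, these minors are $1$ and $1-s^{r-1}(1+s^n)$. They have no common zero, finite or infinite, so the resultant is a nonzero polynomial.

**Reducedness.** Give $\Theta_e$ the first three rows $(1,0)$, $(1-es,0)$ and $(1,1)$. Then $J=I$, $Z=F_z$, $M_{2,0}=\operatorname{diag}(1,\dots,N)$, and the rows of $V^3$ are the $F_e$.

A subspace invariant under all $M_{q,k}$ is therefore a coordinate subspace whose index set is closed under following arcs between modules. Both $\operatorname{im}\mathcal C$ and $\ker\mathcal O$ are invariant. The index set of the first contains every module fed by an input, so it contains all modules. The index set of the second contains no module feeding an output, so it is empty.

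**Separation.** We degenerate the graph to a tree and then eliminate monomials along the tree.

*Step 1: reduction to a tree.* Give the inputs the indices $1-m,\dots,0$, and number the modules in order of distance from the inputs. Let $\pi(e)$ be the least $j$ with $F_{ej}\ne0$. Then $\pi(e)<e$.

For real $\delta\ne0$, replace $b_e$ by $\delta^{e-\pi(e)}b_e$. Multiply row $e$ of each $R^q$ by $\delta^{-e}$ and column $j$ by $\delta^j$. These row and column scalings preserve $\dim\mathcal I$. The entries become
$$a_e^q\,[e=j]-s\,b_e^qF_{ej}\,\delta^{j-\pi(e)},$$
where brackets denote an indicator. They are polynomial in $\delta$. Rank is lower semicontinuous, so it suffices to attain the required dimension at $\delta=0$.

At $\delta=0$, module $e$ is fed only by $\pi(e)$. Put $\varphi_e=-sF_{e\pi(e)}\ne0$. Replace the input columns by their sum, indexed by $0$, and redefine $\pi(e)=0$ if it was an input. By multilinearity of minors, this can only shrink $\mathcal I$. Now $\pi$ is the parent map of a tree with root $0$.

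In the first three modes choose $a_e=\mathbf 1-s\alpha_e$ and $b_e=\beta_e$, with $\alpha_e,\beta_e\in\mathbb R^3$. This choice is allowed for every type. Write $A_e=\mathbf 1-s\alpha_e$ and $B_e=\varphi_e\beta_e$. The columns of $\Omega(\lambda)$ are
$$C_i=\lambda_iA_i+\sum_{\pi(f)=i}\lambda_fB_f,\qquad i=0,\dots,N,$$
with the first term absent for $i=0$.

*Step 2: choice of the coefficients.* Put $\langle U,U'\rangle_e=\det(A_e,U,U')$ and $\mathcal U_e=\{A_j,B_j:1\le j<e\}$. We require that:

- **(a)** any three of $\mathbf 1,\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ are linearly independent;
- **(b)** for all $e$ and all $U,U',U''\in\mathcal U_e$, the series $\langle B_e,U\rangle_e$ is not a real multiple of $\langle U',U''\rangle_e$.

Choose the $\alpha_e$ in accordance with (a), and then choose $\beta_1,\beta_2,\dots$ in turn. As a function of $\beta_e$, the series $\langle B_e,U\rangle_e$ is a fixed nonzero series times $\det(\mathbf 1-s\alpha_e,\beta_e,\gamma)$. Here $\gamma=\alpha_e-\alpha_j$ if $U=A_j$, and $\gamma=\beta_j$ if $U=B_j$.

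The vectors $\mathbf 1,\alpha_e,\gamma$ are independent, so this real-linear function has kernel $\mathbb R\gamma$ and a two-dimensional image. Conditions (a) and (b) therefore exclude only finitely many proper subspaces for $\beta_e$, and they can be met.

Taking leading coefficients, after removing any factor $\varphi_k$, shows by (a) that
$$\langle A_i,A_j\rangle_e\ne0\quad(i\ne j),\qquad \langle B_k,A_j\rangle_e\ne0,\qquad 1\le i,j,k<e.\tag{10}$$

*Step 3: elimination.* Let $X$ be a real linear functional on cubic forms that vanishes on $\mathcal I$. We must show that it vanishes on every monomial other than the cubes. No cube occurs in $\mathcal I$, so we may set $X(\lambda_e^3)=0$ for all $e$ and prove that $X=0$.

We use descending induction on $e$. Suppose that $X$ vanishes on all monomials containing some $\lambda_f$ with $f>e$. We may then delete these variables from the columns, after which $C_e=\lambda_eA_e$.

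Put $X_{fg}=X(\lambda_e\lambda_f\lambda_g)$. For $i<e$, write $C_i=\sum_{f\in K_i}\lambda_fC_{if}$. The set $K_i$ consists of $i$, if $i\ne0$, and the children of $i$ with index at most $e$. Applying $X$ coefficientwise to $\det(C_e,C_i,C_j)$ gives
$$\sum_{f\in K_i,\ g\in K_j}X_{fg}\langle C_{if},C_{jg}\rangle_e=0\qquad(i\ne j,\quad 0\le i,j<e).\tag{11}$$
Let $\mathsf P(i,j)$ be the statement that $X_{fg}=0$ for all $f\in K_i$ and $g\in K_j$. We prove it in two cases.

*Case 1: neither of $i,j$ is an ancestor of the other.* Use descending induction on $i+j$, and name the indices so that $j\ne\pi(e)$. If $f\ne e$ is a child of $i$, its terms in (11) vanish by $\mathsf P(f,j)$. The same holds for the children of $j$. What remains is
$$X_{ij}\langle A_i,A_j\rangle_e+[i=\pi(e)]\,X_{ej}\langle B_e,A_j\rangle_e=0 .$$
By (10) and (b), the series present are linearly independent over $\mathbb R$. This proves $\mathsf P(i,j)$.

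*Case 2: $i$ is a proper ancestor of $j$.* Let $k$ be the child of $i$ on the path to $j$, possibly $j$ itself. Use descending induction on $j-i$. In (11):

- terms with $f=i$ vanish by $\mathsf P(\pi(i),j)$;
- terms in which $g\ne e$ is a child of $j$ vanish by $\mathsf P(i,g)$;
- terms in which $f\notin\{k,e\}$ is a child of $i$ vanish by Case 1 for $(f,j)$.

What remains is
$$X_{kj}\langle B_k,A_j\rangle_e+[i=\pi(e)]\,X_{ej}\langle B_e,A_j\rangle_e+[j=\pi(e)]\,X_{ke}\langle B_k,B_e\rangle_e=0 .$$
At most one indicator is nonzero, so (10) and (b) again prove $\mathsf P(i,j)$.

Finally, let $1\le f<e$ and $1\le g\le e$. Then $f$ belongs to both $K_f$ and $K_{\pi(f)}$, and $g$ belongs to $K_{\pi(g)}$. One of $f$ and $\pi(f)$ differs from $\pi(g)$, so $X_{fg}=0$. Together with $X_{ee}=0$, this completes the induction on $e$.

All three properties are thus generic, and Theorem 1 applies. ∎

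## Appendix C. Proof of Theorem 3

The following four properties are generic.

1. *The network is reduced.* Give $\Theta_e$ the rows $(1,0)$ and $(1-es,s)$. Then $M_{2,0}=\operatorname{diag}(1,\dots,N)$, and the rows of $[M_{2,1}\ \ G_{2,1}]$ are the $F_e$. The argument of Appendix B applies.
2. *If $P^q$ denotes the first $N$ columns of $R^q$, then $P=\begin{bmatrix}P^1\\P^2\end{bmatrix}$ is a minimal basis with all column degrees $n$.* It suffices that $\det P^1$ and $\det P^2$, as binary forms of degree $nN$, have nonzero resultant. This holds for $b_e=0$, $a_e^1=1$ and $a_e^2=1+s^n$.
3. *An auxiliary three-mode network is separated.* Let $R^q_{[k]}$ be the coefficient of $s^k$ in $R^q$. Since $F$ is constant, the matrices
$$E+sR^1_{[1]},\qquad E+sR^2_{[1]},\qquad E+sR^1_{[2]}$$
have the form (2) for a network with interconnection $F$ and modules of type $(1,1)$. Since $n\ge r\ge2$, its $6N$ coefficients are distinct coordinates of $\theta$. It is generically separated by Theorem 2.
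4. *Every $b_e$ is nonzero.*

Assume these properties, and let $\mathcal N'$ be as in the theorem. Lemma 1 gives $N'=N$ and (5). Let $S_0$ be the first $N$ rows of $S$. All $R^q$ and $R'^q$ are polynomial of degree at most $n$, and the last rows of $S$ are $[0\ \ I_m]$. Hence $PS_0$ is polynomial of degree at most $n$. By Lemma 2, $S$ is constant, so $S=\operatorname{diag}(T,I_m)^{-1}$.

Relation (5) now holds for each coefficient of $s$, and therefore for the auxiliary networks. As in Appendix A, separation makes $T$ diagonal after renumbering. Thus $S=\Gamma^{-1}$ and
$$c_ea_e'\varepsilon_e-s\,b_e'F_e'\Gamma=c_e(a_e\varepsilon_e-s\,b_eF_e).$$
By connectedness, $F_{ej}\ne0$ for some $j\ne e$. That column gives $b_e'=(c_e/d_e)b_e$ for a real $d_e\ne0$. All columns $j\ne e$ then give $(F_e'\Gamma)_j=d_eF_{ej}$. Define $k_e\in\mathbb R$ by $(F_e'\Gamma)_e=d_e(F_{ee}+k_e)$. Column $e$ gives $a_e'=a_e+sk_eb_e$, and (1) follows. ∎

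## Appendix D. Proof of Theorem 4

For a word $\omega=q_1\cdots q_L$, let $\Phi_\omega$ be the linear map from $u(0),\dots,u(L)$ to $z(0),\dots,z(L)$. The mode $q_0$ is irrelevant, because $y(0)=0$. Deleting the last time from $\Phi_\omega$ gives $\Phi_{q_1\cdots q_{L-1}}$. Setting $u(0)=0$ and deleting the first time gives $\Phi_{q_2\cdots q_L}$.

Among the paths in the hypothesis, choose one with the fewest modules, say $e_1,\dots,e_d$, from input $j$ to output $i$. The response $z_i(d)$ to a unit impulse in $u_j(0)$ is a polynomial in $\theta$. Set all free coefficients to zero except the $b_{e_k}^q(0)$.

Each passage through a module takes one time step, so the terms of degree $d$ use only $F(0)$. By minimality, $e_k$ is at distance $k$ from $j$ and at distance $d-k+1$ from $i$, measured along the arcs of $F(0)$. It can therefore occur only in position $k$ of a walk contributing to these terms. The part of degree $d$ is thus a nonzero multiple of
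$$\prod_{k=1}^db_{e_k}^{q_k}(0).$$
Different words of length $d$ give different polynomials. For generic $\theta$, their values are also different. By restricting to windows of length $d$, we see that $\Phi_\omega$ determines $\omega$ whenever $L\ge d$.

Let $\mathcal N'$ have the same behavior and $D'\le D$ modes. On a fixed horizon, each behavior is a finite union of graphs of linear maps. A real vector space is not a finite union of proper subspaces, so the sets $\{\Phi_\omega\}$ and $\{\Phi'_{\omega'}\}$ coincide. For $L\ge d$, counting gives $D'=D$ and a unique bijection $\sigma_L$ of $Q^L$ with $\Phi'_{\sigma_L(\omega)}=\Phi_\omega$. By uniqueness, these bijections commute with deletion of the first letter and with deletion of the last letter.

Suppose that $\sigma_{L+1}$ and $\sigma_L$ are compatible in this sense, with $L\ge2$. For $v\in Q^{L-1}$ and $q,q'\in Q$, consider $\sigma_{L+1}(qvq')$. Its middle $L-1$ letters are both the suffix of $\sigma_L(qv)$ and the prefix of $\sigma_L(vq')$. They depend on neither $q$ nor $q'$, and so define $\sigma_{L-1}(v)$. This map is compatible with $\sigma_L$. It is onto because $\sigma_L$ is, and is therefore bijective.

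Descending to length one gives a permutation $\sigma_1$ of $Q$. By compatibility, every $\sigma_L$ applies $\sigma_1$ letter by letter. After this relabelling, the input-output maps agree on all horizons $L\ge d$, and hence on all horizons. ∎

## References

1. M. Petreczky, L. Bako, S. Lecoeuche, K. M. D. Motchon. Minimality and identifiability of discrete-time SARX systems. arXiv:2002.01818, 2020.
2. M. Petreczky, L. Bako, J. H. van Schuppen. Realization theory of discrete-time linear switched systems. *Automatica* 49, 2013.
3. Z. Alkhoury, M. Petreczky, G. Mercère. Structural properties of LPV to LFR transformation: minimality, input-output behavior and identifiability. arXiv:1608.07060, 2016.
4. H. H. M. Weerts, P. M. J. Van den Hof, A. G. Dankers. Identifiability of linear dynamic networks. *Automatica* 89, 2018.
5. J. M. Hendrickx, M. Gevers, A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automat. Control* 64, 2019.
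6. A. S. Bazanella, M. Gevers, J. M. Hendrickx. Network identification with partial excitation and measurement. *Proc. IEEE CDC*, 2019.
7. A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228, 2026.
8. H. J. Dreef, M. C. F. Donkers, P. M. J. Van den Hof. Identifiability of linear dynamic networks through switching modules. *IFAC-PapersOnLine* 54(7), 2021.
9. R. Vizuete, J. M. Hendrickx. Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement. arXiv:2409.03559, 2024.
10. S. Boyd, L. O. Chua. Uniqueness of circuits and systems containing one nonlinearity. *IEEE Trans. Automat. Control* 30, 1985.
11. P. del Hougne. Virtual VNA: minimal-ambiguity scattering matrix estimation with a fixed set of "virtual" load-tunable ports. arXiv:2403.08074, 2024.
12. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
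13. G. D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13, 1975.
14. L. De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.* 28, 2006.
15. N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *Proc. IEEE FOCS*, 2023.
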